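# EXACT RULE COUNTS FOR GLOBALLY STABILIZING GAUSSIAN FUZZY CONTROLLERS: WORST-CASE FEEDFORWARD CHAINS AND THE BALL AND BEAM

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, in two problems, how many rules a fuzzy logic controller (FLC) with product inference, centroid defuzzification and Gaussian membership functions needs for global asymptotic stability. The first problem concerns feedforward chains of order $n$ that satisfy a linear growth condition. If the heights of the membership functions are free, every such chain is stabilized by $2n$ rules with individual widths, and by $2^{n+1}-2$ rules with shared widths. Both numbers are optimal for one explicit cubic chain, so sharing the widths has an exponential cost. The second problem is regulation of the frictionless ball and beam system, with the angular acceleration of the beam as input. Four rules are sufficient, even with unit heights, a single width and an arbitrarily small control bound. No Gaussian FLC with three rules is sufficient.

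## 1 INTRODUCTION

Wang and Mendel [16] proved that Gaussian FLCs approximate every continuous function on a compact set. They also gave two designs: one uses the same width in all rules, and the other trains the widths rule by rule. They tested the second design on a tracking problem for the ball and beam system [4]. Controllers with 500 and 250 rules worked from both test states, while the controller with 100 rules was unstable from one of them.

Approximation on a compact set cannot guarantee stability from all initial states. We therefore ask: "Can finitely many Gaussian rules stabilize a plant globally, and how many does it take?"

Much is known about global stabilization by controllers of other forms. A single saturated linear law fails for three or more integrators [3,11], whereas nested saturations [12] and sums of saturations [10] succeed. Forwarding designs cover nonlinear feedforward systems [5,8]. The ball and beam system was stabilized semi-globally in [13], and globally, with state-dependent saturation levels, in [1]. The number of layers that a stabilizing neural network needs was studied in [9].

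There are also results on representing a prescribed function. A layer of $m$ sigmoids can be rewritten with $2^m$ fuzzy rules [6]. Exponential growth can be unavoidable for softmax models with affine exponents [14], which are the shared-width FLCs. Uniform approximation by neural networks on all of $R^n$ is treated in [15]. Our question differs from these because a lower bound must exclude every stabilizing law with few rules, whatever function it computes. We know of no earlier lower bound of this kind that grows with the order of the plant.

For feedforward chains of order $n$ (Definition 2), we show that the worst-case number of rules is exactly $2n$ with individual widths and exactly $2^{n+1}-2$ with shared widths. For regulation of the ball and beam model of [16], it is exactly four. The recursive design of Section 4 follows the forwarding method of [5,8,12], and the law of Section 5 is a smooth relative of the nested saturations of [12]. The contributions here are the realizations with so few rules, their stability proofs, and the matching lower bounds.

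Section 2 describes the controllers and the plants. Section 3 proves the lower bounds for chains, and Section 4 gives designs that attain them. Section 5 constructs the four-rule controller, and Section 6 excludes three rules. Section 7 gives conclusions.

## 2 DESCRIPTION OF THE CONTROLLERS AND THE PLANTS

**Definition 1:** As in [16], a *FLC with $K$ rules* is a function

$$f(x)=\frac{\sum_{j=1}^K z_jw_j(x)}{\sum_{j=1}^K w_j(x)},\qquad w_j(x)=\prod_{i=1}^n a_i^j\exp\Big[-\frac12\Big(\frac{x_i-\bar x_i^j}{\sigma_i^j}\Big)^2\Big], \tag{1}$$

with real consequents $z_j$, real centers $\bar x_i^j$, widths $\sigma_i^j>0$ and heights $a_i^j\in(0,1]$. It has *shared widths* if $\sigma_i^j$ does not depend on $j$. It *globally stabilizes* a plant if the feedback $u=f(x)$ makes the origin globally asymptotically stable.

**LEMMA 1:** The FLCs with $K$ rules are exactly the functions

$$f=\frac{\sum_{j=1}^K z_je^{q_j}}{\sum_{j=1}^K e^{q_j}}, \tag{2}$$

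where each $q_j$ is a linear combination of $1,x_1,\dots,x_n,x_1^2,\dots,x_n^2$. Those with shared widths are exactly those for which all $q_j$ can be taken affine.

*Proof:* Given (1), put $q_j=\log w_j$, and cancel the common quadratic part if the widths are shared. Given (2), subtract $T|x|^2+T'$ from every $q_j$. This leaves $f$ unchanged, and gives the form (1) for large $T$ and $T'$. Q.E.D.

We write $x_{>i}=(x_{i+1},\dots,x_n)$.

**Definition 2:** A *feedforward chain of order $n$* is a plant

$$\dot x_i=x_{i+1}+g_i(x_i,\dots,x_n)\quad(i<n),\qquad \dot x_n=u, \tag{3}$$

where the $g_i$ are smooth and, for some continuous functions $\rho_i$,

$$|g_i|\le(1+|x_i|)\,|x_{>i}|^2\rho_i(x_{>i}). \tag{4}$$

The worst case will be the cubic chain

$$\dot x_i=x_{i+1}+x_i\,|x_{>i}|^2\quad(i<n),\qquad \dot x_n=u. \tag{5}$$

The *ball and beam system* [4,16] has state space $R^4$, constants $B,G>0$, and equations

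$$\dot x_1=x_2,\qquad \dot x_2=B(x_1x_4^2-G\sin x_3),\qquad \dot x_3=x_4,\qquad \dot x_4=u. \tag{6}$$

A FLC is bounded. By Gronwall's inequality, solutions of (3) and (6) with bounded inputs exist for all positive times. The plants (5) and (6) are odd, so replacing $f(x)$ by the FLC $-f(-x)$ reflects all closed-loop solutions through the origin. We call this operation *reflection*. All these plants have controllable linearizations, so a two-rule FLC $\tanh(k^Tx)$ stabilizes them locally.

Throughout, $c$ and $C$ denote positive constants that may change from line to line.

## 3 ANALYSIS OF THE NUMBER OF RULES NEEDED BY THE CUBIC CHAIN

We will let $x_1$ tend to $\pm\infty$ and show that the surviving rules must control the remaining states by themselves. For the induction we need a property weaker than stability. Call a FLC *weakly stabilizing* for (5) if every closed-loop solution satisfies

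$$\liminf_{t\to\infty}\frac1t\int_0^t|x(s)|^2ds=0. \tag{7}$$

Every globally stabilizing FLC has this property.

**LEMMA 2:** If $f$ is weakly stabilizing, then $f(x_1,0,\dots,0)=0$ if and only if $x_1=0$.

*Proof:* A point of the $x_1$-axis at which $f$ vanishes is an equilibrium, and a nonzero equilibrium violates (7). Conversely, by (7) any solution has a sequence of unit time intervals over which the integral of $|x|^2$ tends to zero. Their first halves contain times $t_k$ with $x(t_k)\to0$. By continuous dependence, the solution starting at the origin has $\int_0^{1/2}|x|^2dt=0$. Hence $f(0)=0$. Q.E.D.

Let $n\ge2$ and $\xi=x_{>1}$, and write $q_j=a_jx_1^2+b_jx_1+\tilde q_j(\xi)$. Let $J_+$ be the set of rules that maximize $(a_j,b_j)$ lexicographically, and let $J_-$ be the set that maximize $(a_j,-b_j)$. These two sets are equal or disjoint. Define

$$f_\pm(\xi)=\frac{\sum_{j\in J_\pm}z_je^{\tilde q_j(\xi)}}{\sum_{j\in J_\pm}e^{\tilde q_j(\xi)}}. \tag{8}$$

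**LEMMA 3:** If $f$ is weakly stabilizing for the cubic chain of order $n\ge2$, then $f_+$ and $f_-$ are weakly stabilizing for the cubic chain of order $n-1$.

*Proof:* By reflection it suffices to treat $f_+$. For all sufficiently large $x_1$ and all $\xi$,

$$|f(x_1,\xi)-f_+(\xi)|\le C\exp(-cx_1+C|\xi|^2). \tag{9}$$

Suppose that a solution $\xi^*$ of the shorter chain under $f_+$ violates (7). Put

$$Y(t)=|\xi^*(t)|^2,\qquad I(t)=\int_0^tY(s)\,ds,\qquad E(t)=e^{I(t)}.$$

Then $E$ is nondecreasing and $E(t)\ge ce^{ct}$. Since $2\sum_{2\le i<l}x_i^2x_l^2\le(1-1/n)|\xi|^4$, equation (5) gives

$$\dot Y\le(1-1/n)Y^2+2Y+C\sqrt Y.$$

Thus $\frac{d}{dt}\log Y\le Y$ whenever $Y$ exceeds a fixed constant, and therefore

$$1+Y(t)\le CE(t). \tag{10}$$

We construct a solution under $f$ that follows $\xi^*$ while $x_1$ escapes. Let $R$ be large and $T>0$. The constants below depend on neither. Solve the full closed loop backward in time from $x_1(T)=RE(T)$, $\xi(T)=\xi^*(T)$. Put $p=x_1/E$ and $\zeta=\xi-\xi^*$, and continue backward toward $t=0$ as long as

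$$R/2\le p\le2R,\qquad|\zeta|\le1. \tag{11}$$

The closed-loop field under $f_+$ has Jacobian $O(1+|\xi|^2)$. By (9) and (10), for large $R$,

$$|\dot\zeta|\le C(1+Y)|\zeta|+e^{-cRE}.$$

Gronwall's inequality and the bound $s+I(s)\le CE(s)$ now give, for large $R$,

$$|\zeta(t)|\le\int_t^Te^{C(s+I(s))-cRE(s)}ds\le e^{-c'RE(t)}, \tag{12}$$

with $c'>0$. Moreover,

$$\Big|\frac{d}{dt}\log p\Big|=\Big|\frac{x_2}{pE}+|\xi|^2-Y\Big|\le\frac{C}{R\sqrt E}+C\sqrt E\,e^{-c'RE}.$$

The integral of the right side over $[0,\infty)$ tends to zero as $R\to\infty$. Hence, for one large $R$ and every $T$, the inequalities (11) remain strict and the backward solution reaches $t=0$.

The resulting initial states lie in a compact set. A limit point of them as $T\to\infty$ starts a solution with $x_1(t)\ge RE(t)/2$ for all $t\ge0$. This contradicts (7) for $f$. Q.E.D.

**THEOREM 1:** A FLC that globally stabilizes the cubic chain (5) has at least $2n$ rules. If its widths are shared, it has at least $2^{n+1}-2$ rules.

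*Proof:* We prove both bounds for weakly stabilizing FLCs, by induction on $n$. For $n=1$, Lemma 2 shows that $f$ is not constant, so $K\ge2$.

Let $n\ge2$. Lemmas 2 and 3 give $f_\pm(0)=0$. On the $x_1$-axis, the numerator of (2) is

$$\sum_jz_je^{\tilde q_j(0)}e^{a_jx_1^2+b_jx_1}.$$

The terms indexed by $J_+$ cancel identically, and so do those indexed by $J_-$. By Lemma 2, the sum of the remaining terms vanishes at $x_1=0$ and nowhere else. This requires at least two terms, so

$$K\ge|J_+\cup J_-|+2. \tag{13}$$

By Lemma 3 and induction, $|J_+|\ge2(n-1)$. Hence $K\ge2n$.

If the widths are shared, take all $q_j$ affine. Then $J_+=J_-$ would force all $b_j$ to be equal, so that $|J_+|=K$, contrary to (13). Thus $J_+$ and $J_-$ are disjoint. The controllers $f_\pm$ also have shared widths, so induction gives $K\ge2(2^n-2)+2$. Q.E.D.

## 4 DESIGN OF CONTROLLERS THAT ATTAIN THE LOWER BOUNDS

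Fix a feedforward chain and a control bound $U>0$. The design has three steps.

**Step 1:** Take $m(s)=e^{s^2}$ if individual widths are allowed, and $m(s)=\cosh2s$ if the widths must be shared.

**Step 2:** Put $D_n=\cosh x_n$ and $N_n=-U\sinh x_n$. For $i=n-1,\dots,1$ in turn, choose a small $\epsilon_i\in(0,1]$ and put

$$D_i=m(x_i)D_{i+1}+\epsilon_i\cosh x_i,\qquad N_i=m(x_i)N_{i+1}-\epsilon_iU\sinh x_i. \tag{14}$$

**Step 3:** Use $f=N_1/D_1$.

Expanding the hyperbolic functions puts $f$ in the form (2), with all consequents equal to $\pm U$. For the first choice of $m$, each use of (14) turns $K$ rules into $K+2$. For the second choice it turns $K$ rules into $2K+2$, and the exponents stay affine. The totals are $2n$ and $2^{n+1}-2$. Note also that every $D_i\ge1$.

**LEMMA 4:** For either $m$, the $\epsilon_i$ can be chosen so that:

(a) $f(0)=0$, and the linearization of the closed loop at the origin is Hurwitz;

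(b) for each $\nu>0$ there is $\eta>0$ such that, if a continuous input satisfies $|u(t)-f(x(t))|\le\eta/D_1(x(t))$ for all $t\ge0$, then $|x(t)|\le\nu$ for all large $t$.

*Proof:* For $n=1$ we have $f=-U\tanh x_1$, and both claims are clear. Let $n\ge2$, and suppose that $\tilde f=N_2/D_2$ has both properties for the chain with state $\xi=x_{>1}$. Write $\epsilon=\epsilon_1$, $D=D_1$ and $H=(\cosh x_1)/D$. The constants below do not depend on $\epsilon,\eta\in(0,1]$. For either $m$,

$$0<H\le Ce^{-|x_1|}/D_2. \tag{15}$$

For an input as in (b), equation (14) gives

$$d:=u-\tilde f(\xi)=-\epsilon H\,[U\tanh x_1+\tilde f(\xi)]+O(\eta/D). \tag{16}$$

In particular, $|d|\le C(\epsilon+\eta)/D_2$.

By (a) for $\tilde f$, there are a positive definite quadratic form $P$ and $\nu_0\in(0,1]$ such that $\frac{d}{dt}P(\xi)\le-|\xi|^2+Cd^2$ when $|\xi|\le\nu_0$. By (b) for $\tilde f$, we have $|\xi|\le\nu_0$ at all large times if $\epsilon$ and $\eta$ are small. We work in this region from now on.

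Write $\tilde f=-\sum_{i=2}^nk_ix_i+O(|\xi|^2)$. The Hurwitz property implies $k_2>0$. Define

$$y=x_1+\frac1{k_2}\Big(\sum_{i=2}^{n-1}k_{i+1}x_i+x_n\Big).$$

By (3) and (4), $\dot y=d/k_2+O((1+|x_1|)|\xi|^2)$. Put $h=y/(1+y^2)$, so that $|h|(1+|x_1|)\le C$. For a sufficiently large fixed $\Lambda$, the function

$$W=\tfrac12\log(1+y^2)+\Lambda P(\xi)$$

therefore satisfies

$$\dot W\le hd/k_2-|\xi|^2+Cd^2. \tag{17}$$

Let $Z=Hh\tanh y\ge0$. From (15), $|y-x_1|\le C$ and $|h|\le2|\tanh y|$, we obtain

$$H^2(h^2+\tanh^2y)\le CZ,\qquad Z\ge c\min(y^2,1)/D.$$

Also, by (16),

$$d=-\epsilon UH\tanh y+O(\epsilon H|\xi|)+O(\eta/D).$$

Substitute this into (17) and use $C\epsilon H|h||\xi|\le|\xi|^2/4+C'\epsilon^2Z$. The result is

$$\dot W\le-(\epsilon U/k_2-C\epsilon^2)Z-(3/4-C\epsilon^2)|\xi|^2+C\eta/D.$$

Fix $\epsilon$ small. Since $D\ge1$,

$$\dot W\le-\frac{c\epsilon\min(y^2,1)+|\xi|^2/2-C\eta}{D}. \tag{18}$$

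The function $W$ is positive definite and proper. For small $\eta$, the numerator in (18) is at least $\eta$ outside a neighborhood of the origin that shrinks to the origin as $\eta\to0$. Hence $W$, and with it $D$, stays bounded along each solution. The solution then enters, and remains in, the smallest sublevel set of $W$ containing that neighborhood. This proves (b).

Clearly $f(0)=0$. For $u=f(x)$, inequality (18) holds with $\eta=0$ and gives local exponential stability. The linearization is therefore Hurwitz, which proves (a). Q.E.D.

**THEOREM 2:** Let $U>0$. Every feedforward chain of order $n$ is globally stabilized by a FLC with $2n$ rules, and by a shared-width FLC with $2^{n+1}-2$ rules. In both, every consequent is $U$ or $-U$.

*Proof:* Lemma 4(a) gives stability. Lemma 4(b), with $u=f(x)$ and arbitrary $\nu$, gives global attraction. Q.E.D.

**COROLLARY 1:** Over all feedforward chains of order $n$, the worst-case number of rules needed for global stabilization is exactly $2n$. With shared widths it is exactly $2^{n+1}-2$.

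*Proof:* Combine Theorems 1 and 2. Q.E.D.

We add two comments.

1) The $2n$ rules have a simple reading. Multiply $N_1$ and $D_1$ by $e^{-2|x|^2}$. Let "roughly zero" mean $e^{-s^2}$, let "close to zero" mean $e^{-2s^2}$, and let "positive" mean $e^{-2(s-1/4)^2}$. The $i$th pair consists of the following rule and its mirror image:

IF $x_1,\dots,x_{i-1}$ are roughly zero and $x_i$ is positive and $x_{i+1},\dots,x_n$ are close to zero, THEN $u$ is $-U$.

The pair has height $\epsilon_i$, with $\epsilon_n=1$. Only the heights depend on the plant.

2) In [16], a sum of two FLCs is formed by multiplying their rule counts. Theorem 1 shows that, with shared widths, the control task itself can force such multiplication. Each new state requires two disjoint controllers for the earlier states.

## 5 DESIGN OF A FOUR-RULE CONTROLLER FOR THE BALL AND BEAM SYSTEM

Fix $U>0$. Let $\mu>0$ be small, put $\epsilon=\mu^2$, and define the linear forms

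$$y=x_3+\frac{x_4}{\sqrt U},\qquad s=\frac{U}{BG}x_1+\frac{\sqrt U}{\mu BG}x_2+\frac{x_3}{\mu}.$$

We use four rules, indexed by $j,k\in\{-1,1\}$:

$$q_{jk}=jy+ks-\epsilon jk,\qquad z_{jk}=-jU. \tag{19}$$

These rules can be written with unit heights and a single width. Take $\sigma^2=\mu^3$ and the centers $\sigma^2(j\nabla y+k\nabla s)$. Since $\nabla y\cdot\nabla s=1/\mu$, the resulting Gaussians equal $e^{q_{jk}}$ up to a common factor.

Summing over $k$ in (2) gives

$$f=-U\tanh\big(y-\epsilon S(s)\big),\qquad S(s)=\frac1{2\epsilon}\int_{s-\epsilon}^{s+\epsilon}\tanh p\,dp. \tag{20}$$

The function $S$ is odd, and

$$|S|<1,\qquad1-S(s)\le Ce^{-2s},\qquad|S(s)-\tanh s|\le\epsilon|s|.$$

Introduce the variables

$$r=\frac{Ux_1}{BG},\qquad v=\frac{\sqrt Ux_2}{\mu BG},\qquad\phi=\frac{x_3}{\epsilon},\qquad\psi=\frac{x_4}{\epsilon\sqrt U}.$$

In this section, time is measured by $\mu\sqrt U\,t$, which we again call $t$. With $\delta=B\mu^2$ and $s=r+v+\mu\phi$, the closed loop is

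$$\dot r=v,\qquad\dot v=-\frac{\sin\epsilon\phi}{\epsilon}+\delta r\psi^2, \tag{21}$$

$$\mu\dot\phi=\psi,\qquad\mu\dot\psi=-\frac1\epsilon\tanh\big(\epsilon[\phi+\psi-S(s)]\big). \tag{22}$$

This system is odd. We write $\beta=(\phi,\psi)$. The constants in this section do not depend on $\mu$.

We use two standard Lyapunov functions. The first is the squared norm $\|(a,b)\|^2=a^2+ab+b^2$. Its derivative along $\dot a=b$, $\dot b=-a-b$ is $-\|(a,b)\|^2$. The second is

$$V(a,b)=b^2+\log\cosh a+\log\cosh(a+b).$$

Along $\dot a=b$, $\dot b=-\tanh(a+b)+d$, it satisfies

$$\dot V=-\Gamma+[2b+\tanh(a+b)]\,d, \tag{23}$$

where $\Gamma=b[\tanh(a+b)-\tanh a]+\tanh^2(a+b)$. The logarithmic derivative of $\operatorname{sech}^2$ is at most 2 in absolute value, so

$$\Gamma\ge e^{-2}\min(b^2,|b|)\operatorname{sech}^2(a+b)+\tanh^2(a+b)\ge c\min(a^2+b^2,1). \tag{24}$$

**LEMMA 5:** There is a constant $C_0$ such that, for all small $\mu$, every solution satisfies $|\beta|\le C_0$ at all large times.

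*Proof:* Apply (23) to $(a,b)=\epsilon\beta$ in the time $t/\mu$. Since $|S|<1$, we have $|d|\le C\epsilon\operatorname{sech}^2(a+b)$. By (24), for small $\epsilon$,

$$\dot V\le-\Gamma+C\epsilon(\Gamma+\sqrt\Gamma)\le-\Gamma/2+C\epsilon^2.$$

Thus $\dot V\le-\epsilon^2$ outside a disc of radius $C\epsilon$. The function $V$ is positive definite, proper, and comparable to $a^2+b^2$ near the origin. Hence $(a,b)$ eventually stays in a disc of radius $C_0\epsilon$. Q.E.D.

The main difficulty is the centrifugal term $\delta r\psi^2$. Over one swing at speed $v$, its work can be of order $v^2$, whereas the control removes only order $|v|$ of energy through gravity. So this term cannot be neglected, however small $\delta$ is. The next proof shows that it helps: the beam does nearly all of its turning while the ball approaches the pivot, and the centrifugal force then acts as a brake.

**LEMMA 6:** There is a constant $R$ such that, for all small $\mu$, every solution satisfies $|r|+|v|\le R$ at arbitrarily large times.

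*Proof:* Put $w=|r|+|v|$. Suppose that $w>R$ and $|\beta|\le C_0$ from some time on. We choose small constants $\alpha\le1/4$ and $\kappa\le1/100$ first, then $R\ge1$ large, and finally $\mu$ small. The constants $C$ depend on none of these four numbers.

*The motion of the ball.* By (21), we may assume that $|\dot v|\le\kappa w$, and hence $|\dot w|\le2w$. Wherever $-2\le r/v\le0$, it follows that

$$|\dot v/v|\le3\kappa,\qquad\Big|\frac{d}{dt}\frac rv-1\Big|\le6\kappa. \tag{25}$$

Let $\Pi_+=\{r+v\ge\alpha|v|\}$ and $\Pi_-=-\Pi_+$. These regions are separated by the two sectors $|r/v+1|<\alpha$. By (25), each sector is crossed in the direction of increasing $r/v$, in time at most $3\alpha$. The solution then enters $\Pi_+$ or $\Pi_-$, and stays there for at least $1/2$ unit of time before $r$ reaches zero.

*The motion of the beam.* Put $\chi=\|(\phi-1,\psi)\|$, so that $|\phi-1|\le2\chi$ and $|\psi|\le2\chi$. From (22),

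$$\mu\dot\psi=-(1+O(\epsilon^2))[\phi+\psi-S(s)]. \tag{26}$$

Hence $\mu\dot\chi\le-\chi/4+C(1-S(s))$ almost everywhere. In $\Pi_+$ we have $r+v\ge\alpha w/3$, so $1-S(s)\le Ce^{-2\alpha w/3}$. For large $R$ and small $\mu$, this gives

$$\mu\frac{d}{dt}(w^k\chi)\le-\frac{w^k\chi}5+\frac\kappa5\qquad(k=0,1,2).$$

If the solution is in $\Pi_+$ throughout $[t_1,t]$, we conclude that

$$w(t)^k\chi(t)\le Cw(t_1)^ke^{-(t-t_1)/(5\mu)}+\kappa\qquad(k=0,1,2). \tag{27}$$

The mirror estimate, with $\phi+1$ in place of $\phi-1$, holds in $\Pi_-$.

*The energy.* Put $\gamma=(\sin\epsilon)/\epsilon\ge0.9$ and $\mathcal E=v^2/2+\gamma r+v/2$. By (21),

$$\dot{\mathcal E}=-\frac\gamma2+\Big(v+\frac12\Big)\Big(\gamma-\frac{\sin\epsilon\phi}\epsilon+\delta r\psi^2\Big)\le-\frac\gamma2+Cw\chi+\delta rv\psi^2. \tag{28}$$

Also $rv\psi^2\le Cw^2\chi$. Choose $\kappa$ so small that the terms $\kappa$ in (27) contribute at most $1/4$ to the right side of (28). If the solution stayed in $\Pi_+$ forever, then $\mathcal E$ would tend to $-\infty$. This is impossible, because $r\ge-v$ there. By symmetry the same holds for $\Pi_-$, so the solution alternates between the two regions forever.

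*One swing.* Let $t=0$ be the end of a complete stay in $\Pi_-$. Then $v(0)=v_0>0$ and $r(0)=-(1+\alpha)v_0$. Let $t_1<t_2<t_3$ be the next times at which the solution enters $\Pi_+$, reaches $r=0$, and leaves $\Pi_+$. Write $v(t_3)=-v_1$, so that $v_1>0$ and $r(t_3)=(1+\alpha)v_1$. By (25),

$$t_1\le3\alpha,\qquad t_2-t_1\ge1/2,\qquad v_0/2\le v\le2v_0\ \text{ on }[0,t_2].$$

Let $J=[0,t_1+1/4]$, an interval of length at most one. Estimate (27) with $k=0$ and its mirror give $\phi(0)\le-1/2$ and $\phi(t_1+1/4)\ge1/2$. By the Cauchy–Schwarz inequality,

$$\int_J\psi^2dt=\mu^2\int_J\dot\phi^2dt\ge\mu^2.$$

On $J$, (25) gives $r/v\le-1/4$, and hence $rv\le-v_0^2/16$. On the rest of $[0,t_2]$ we have $rv\le0$. Therefore

$$\int_0^{t_2}rv\psi^2dt\le-\mu^2v_0^2/16. \tag{29}$$

Now integrate (28) over $[0,t_3]$. Bound $w\chi$ by $Cv_0$ on $[0,t_1]$, and by (27) on $[t_1,t_3]$. Bound the centrifugal term by (29) on $[0,t_2]$, and by (27) with $k=2$ on $[t_2,t_3]$. The terms $\kappa$ are absorbed by $-\gamma/2$. For small $\alpha$ and $\mu$, we obtain

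$$\mathcal E(t_3)-\mathcal E(0)\le C(\alpha+\mu)v_0+\delta v_0^2\Big(Ce^{-1/(10\mu)}-\frac{\mu^2}{16}\Big)\le\frac{v_0}{10}.$$

On the other hand, $\mathcal E(0)\le v_0^2/2-0.4v_0$ and $\mathcal E(t_3)\ge v_1^2/2$. Since $v_0\ge R/3$,

$$v_1^2\le v_0^2-0.6v_0\le v_0^2-R/5.$$

By symmetry, the squared speed drops by at least $R/5$ on every swing. This cannot happen infinitely often. Q.E.D.

**THEOREM 3:** Let $B,G,U>0$. For all sufficiently small $\mu$, the four-rule FLC (19) globally stabilizes the ball and beam system (6). It has unit heights and a single width, and $|f|\le U$.

*Proof:* Put $p=v-\mu(\phi+\psi)$ and $\zeta=(r,p)$. Let $V_0$ be the maximum of $V$ on $\{|r|+|p|\le R+1\}$, with $R$ from Lemma 6. Consider the compact set

$$\mathcal K=\{V(\zeta)\le V_0+2,\ |\beta|\le C_0\}.$$

We have $s=r+p+O(\mu|\beta|)$. On $\mathcal K$, equations (21), (22) and (26) give

$$\dot r=p+O(\mu|\beta|),\qquad\dot p=-\tanh(r+p)+O(\mu|\zeta|+\mu|\beta|).$$

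By (23), (24) and (26), for small $\mu$,

$$\dot V\le-c|\zeta|^2+C\mu(|\zeta|^2+\|\beta\|^2),\qquad\mu\frac{d}{dt}\|\beta\|^2\le-\frac12\|\beta\|^2+C|\zeta|^2.$$

Hence $W=V(\zeta)+\mu^{3/2}\|\beta\|^2$ satisfies

$$\dot W\le-(c-C\sqrt\mu)|\zeta|^2-(\sqrt\mu/2-C\mu)\|\beta\|^2.$$

This is negative definite on $\mathcal K$ for small $\mu$, so the origin is asymptotically stable.

By Lemmas 5 and 6, every solution has a time at which $W\le V_0+1$ and after which $|\beta|\le C_0$. Since $V\le W$, the solution then remains in $\mathcal K$ and tends to the origin. Q.E.D.

## 6 ANALYSIS OF THREE-RULE CONTROLLERS FOR THE BALL AND BEAM SYSTEM

We return to the original time and variables, and now write $(r,v,\theta,\omega)=(x_1,x_2,x_3,x_4)$. Split each exponent in (2) as

$$q_j=P_j(r,v)+Q_j(\theta,\omega),\qquad P_j=a_jv^2+b_jr^2+c_jv+d_jr.$$

We describe two ways in which the ball can escape. In both proofs the initial position $r_0$ is large, and the constants do not depend on it.

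**LEMMA 7:** If a unique rule maximizes $(a_j,b_j,c_j,d_j)$ lexicographically, then the closed loop has an unbounded solution.

*Proof:* Let this be rule 1. Choose $\Lambda\ge1$ so large that

$$P_1-P_j\ge cr\quad(j\ne1)\qquad\text{whenever }0<\Lambda r\le v\le r^2/\Lambda. \tag{30}$$

This is possible because each of $v^2,r^2,v,r$ is then at least $\Lambda$ times the next. Put $\Omega=2\Lambda/\sqrt B$. Start from $r=r_0$, $v=2\Lambda r_0$, $\theta=0$ and $|\omega|=\Omega+1$, with the sign of $\omega$ chosen so that $z_1\omega\ge0$. The ratio $\lambda=v/r$ satisfies

$$\dot\lambda=B\omega^2-\lambda^2-\frac{BG\sin\theta}r.$$

Consider the maximal time interval on which $|\omega|\ge\Omega$ and $\lambda\ge\Lambda$. On this interval,

$$r\ge r_0e^{\Lambda t},\qquad|\omega|\le C(1+t),\qquad|\theta|\le C(1+t)^2,\qquad\lambda\le C(1+t)^3.$$

For large $r_0$, we would have $\dot\lambda>0$ at $\lambda=\Lambda$, so $\lambda$ stays above $\Lambda$. Also $r\ge\Lambda\lambda$, so (30) applies and

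$$q_1-q_j\ge cr_0e^{\Lambda t}-C(1+t)^4\qquad(j\ne1).$$

For large $r_0$, the integral of $|f-z_1|$ over the interval is therefore at most $1/2$, and so $|\omega|\ge\Omega+1/2$. Hence the interval is infinite and $r\to\infty$. Q.E.D.

**LEMMA 8:** Let $K=3$, $P_1=P_2=0$, $b_3=0$, $d_3>0$ and $z_3\ne0$. Then the closed loop has an unbounded solution.

*Proof:* Choose $k>0$ with $4|a_3|k^2\le d_3/2$. Start from $r=r_0$, $v=2k\sqrt{r_0}$, $\theta=\omega=0$. It suffices to show that $v>k\sqrt r$ forever. Suppose that equality first occurs at time $t_1$, and put $r_1=r(t_1)\ge r_0$. Let $t_0$ be the last earlier time at which $v=2k\sqrt r$, and put $\Delta=t_1-t_0$.

On $[0,t_1]$ we have $1/v\le v/(k^2r)$ and $B\omega^2r/v+v/r\ge2\sqrt B|\omega|$. By (6),

$$2\sqrt B\,|\omega|\le\frac{d}{dt}\log v+\Big(1+\frac{BG}{k^2}\Big)\frac{d}{dt}\log r.$$

Consequently,

$$\int_0^t|\omega|\,ds\le C\log r(t)\qquad(t_0\le t\le t_1). \tag{31}$$

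Since $f$ is bounded, $\frac{d}{dt}\omega^2\le C|\omega|$. Thus $|\theta|+\omega^2\le C\log r$ on $[t_0,t_1]$. On that interval, for $j=1,2$,

$$q_3-q_j\ge d_3r/2-C\sqrt r-C\log^2r.$$

For large $r_0$, this implies $|\dot\omega-z_3|\le|z_3|/2$, and so $\int_{t_0}^{t_1}|\omega|\,dt\ge|z_3|\Delta^2/8$. By (31), $\Delta^2\le C\log r_1$.

On the same interval, $\dot v\ge-BG$ and $\frac{d}{dt}\sqrt r\le k$. Therefore

$$k\sqrt{r_1}=v(t_1)\ge2k(\sqrt{r_1}-k\Delta)-BG\Delta,$$

which gives $\Delta\ge c\sqrt{r_1}$. The two bounds on $\Delta$ are incompatible for large $r_0$. Q.E.D.

We also need the following consequence of degree theory.

**Krasnosel'skii–Brockett Theorem [2,7]:** If the origin is an asymptotically stable equilibrium of a smooth vector field $F$ on $R^n$, then the image under $F$ of every neighborhood of the origin contains a neighborhood of the origin.

**THEOREM 4:** For any $B,G>0$, no FLC with at most three rules globally stabilizes (6). The smallest number of rules is therefore four.

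*Proof:* Suppose that such a FLC exists. A rule can be split into two copies of half the height, so we may assume $K=3$. By Lemma 7, two rules have the same $P_j$. Subtracting this polynomial from all exponents, we may assume $P_1=P_2=0$.

Since $f(0)=0$, the function $f(r,0,0,0)$ has the sign of

$$z_3\big(e^{b_3r^2+d_3r}-1\big).$$

Each of its zeros gives an equilibrium, so its only zero is $r=0$. Hence $z_3\ne0$, and exactly one of $b_3,d_3$ is nonzero.

Near the origin, the closed-loop field equals $(0,0,0,\eta)$ only if $v=\theta=\omega=0$ and $f(r,0,0,0)=\eta$. By the Krasnosel'skii–Brockett Theorem, $f(r,0,0,0)$ must take both signs. Thus $d_3\ne0$ and $b_3=0$. After a reflection we may assume $d_3>0$. Lemma 8 then gives an unbounded solution, which is a contradiction. Theorem 3 completes the count. Q.E.D.

## 7 CONCLUSIONS

For Gaussian FLCs, we have shown that: (1) with free heights, global stabilization of feedforward chains of order $n$ takes exactly $2n$ rules in the worst case; (2) sharing the widths raises this number to exactly $2^{n+1}-2$; and (3) global stabilization of the ball and beam model takes exactly four rules, with or without shared widths.

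These counts concern regulation to the origin. They do not cover the tracking task of [16], and they do not guarantee fast convergence. The small parameters $\epsilon_i$ and $\mu$ are shown to exist but are not computed. The lower bounds also hold for unit heights, but we do not know whether the counts for chains can be attained under that restriction. We also leave open the exact count for the linear chain of integrators.
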